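# Calibrating arbitrary learners in smooth models with a nearly optimal number of nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-independent search for new physics compares about $N$ events with a Reference model that has $q$ nuisance parameters. Propagating the nuisance error to first order can give a false-positive rate tending to one once $q\gg\sqrt N$. We remove this barrier by padding the data with a small fraction of simulated events. The padding and a Reference sample are simulated at independent noisy estimates of the nuisances, in proportions that do not depend on the model. Suppose that the intensity has $s\ge2$ bounded derivatives in a dimension-free sense, that its local relative changes are bounded below, and that the nuisances have a root-$N$ moment estimator. Then, under the null hypothesis, the padded data and the Reference have the same law up to total variation $\sqrt N(\Gamma q/N)^{s/2}$, with $\Gamma$ polynomial in $s$ and $\log N$. This calibrates every statistic and every learner. For $q\le N^{1-1/s}/\operatorname{polylog}N$, a bounded local signal orthogonal to the nuisance scores is detected, given the matching witness, with the limiting power of the best test that knows the nuisances. For $q\gg N^{1-1/s}$ no valid test can guarantee nontrivial power. In analytic models $q$ can be as large as $N/\operatorname{polylog}N$, with an error smaller than every power of $N$. The method needs a simulator and, unless the nuisances are estimated from auxiliary measurements alone, the exact means of $q$ estimating functions. It never evaluates a likelihood. The constants are large, and the results are theoretical.

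## 1 Introduction

A search that does not specify its signal relies on a flexible learner to find a departure from the Standard Model. Such a learner finds errors in the fitted nuisance parameters as readily as it finds new physics. A discovery claim therefore needs a calibration that holds for the learner in use, at the unknown value of the nuisances, and at levels as small as $3\times10^{-7}$.

The New Physics Learning Machine [2] profiles the nuisances and tunes its network until the statistic is approximately $\chi^2$. Lei [1] instead evaluates the fitted departure, called the witness, on held-out events, and propagates the nuisance error to first order as in Neyman's $C(\alpha)$ test [3]. The aim is a test that leaves the learner free and needs no recalibration as the nuisances move. The benchmarks of Ref. [1] have two nuisances, and that paper notes that realistic analyses have many more.

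Two problems appear at this point. The first is that first-order propagation fails as the number $q$ of nuisances grows, even for a fixed witness. Let $\phi=\pm1$ have mean zero under a density $p$. Take the intensity $Np\,(1-|\nu|^2\phi)$ for $|\nu|<1$, with an auxiliary measurement of covariance $I/N$. At $\nu^*=0$ the score vanishes, and the statistic of Ref. [1] with the pushforward fit is

$$
\frac{\sum_i\phi(X_i)+\chi^2_q}{\sqrt{N+4\chi^2_q}},\qquad \chi^2_q=N|\hat\nu_A|^2 .
$$

It tends to infinity in probability when $\sqrt N\ll q\ll N$. The second problem is that correcting this mean does not calibrate an arbitrary learner, which can also react to the covariance or to any other feature of the nuisance error. What is needed is control in total variation.

This paper obtains that control by changing the data slightly. We add a small fraction of simulated events, chosen so that the law of the result can be reproduced by simulation without knowing the nuisances. Three devices are combined.

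- *Matching the bias.* Events are simulated at estimates of several precisions, with extrapolation weights. Those with negative weights are added to the data, so nothing has to be subtracted from the Reference.
- *Matching the fluctuations.* The amounts simulated on the two sides have equal sums of squares, cubes and higher powers. The estimation noise then has the same cumulants on both sides, although the total amounts differ by one whole data set.
- *Masking.* A little simulation at strongly perturbed parameter values hides the directions that the nuisances can imitate.

Under the smoothness and moment conditions of Section 3.5, Theorem 1 bounds the total variation error by $\sqrt N(\Gamma q/N)^{s/2}$ for a model with $s$ derivatives. Theorem 2 shows that no first-order power is lost for suitably bounded witnesses that are insensitive to the nuisances. Theorem 3 shows that the resulting range of $q$ is optimal for each fixed $s$, up to logarithmic factors. The number of nuisances that a search can afford is thus set by the smoothness of the model, and it is nearly linear in $N$ for analytic models.

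The closest earlier work is of two kinds. Approximate co-sufficient sampling [4–6] also produces copies of the data that calibrate any statistic. It leaves the data unchanged and uses the likelihood. The error bounds of Ref. [4] are of order $N^{-1/2}$, up to logarithms, in regular models of fixed dimension. We know of no guarantee in that literature that combines validity and power in general curved models with $q\gg\sqrt N$. Maximizing a Monte Carlo $p$-value over the nuisances [7] is always valid, but it requires a search in $q$ dimensions and does not by itself preserve power. The other line of work removes higher-order bias from a *given* functional or moment [8–10]. The threshold $N^{1-1/s}$ is known there for estimating one smooth functional of a Gaussian mean [8,9], and Theorem 3 adapts that lower-bound idea. What is new here is that the entire law of a padded data set can be matched up to the same threshold.

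Several ingredients are borrowed. The extrapolation is that of the generalized jackknife and SIMEX [11,12]. Noisy estimates are also used in Ref. [4]. Equal power sums are known to give closeness in total variation for sums of indicators [13], and iterating a Poincaré inequality is an established technique [14,15].

Section 2 fixes the notation, and Section 3 gives the test and the theorems. Section 4 checks the conditions in two families of models, and Section 5 discusses the limitations. The appendices contain the weights and the proofs.

## 2 Statistical setup

**Data and auxiliary measurement.** The data set $\mathcal D$ is a Poisson process with integrable intensity $n$ on a Borel space. An independent auxiliary measurement gives $\hat\nu_A\sim\mathcal N(\nu^*,\Sigma_A)$ in $\mathbb R^q$, with $\Sigma_A$ known. The null hypothesis $H_0$ is that $n=n(\cdot\,|\,\mathrm R_{\nu^*})$. We write $N\ge3$ for the expected number of events at the central value, and $\mathbb E_\nu[\psi]=\int\psi\,n(\cdot\,|\,\mathrm R_\nu)$.

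**Nuisance fit.** Fix a function $\psi$ with values in $\mathbb R^q$ and a matrix $W$, and put

$$
\hat\theta=\frac1N\sum_{x\in\mathcal D}\psi(x)+W\hat\nu_A,\qquad \theta(\nu)=\frac1N\mathbb E_\nu[\psi]+W\nu .
$$

We assume that $\theta(\cdot)$ is one-to-one, and fit the nuisances by solving $\theta(\nu)=\hat\theta$. The pushforward fit of Ref. [1] has this form, with a learned score as $\psi$. The choice $W=0$ needs no auxiliary measurement, and the choice $\psi=0$ uses nothing else.

Write $n_\theta$ for the Reference intensity at the $\nu$ with $\theta(\nu)=\theta$, or at the central value if there is no such $\nu$. Whether or not $H_0$ holds, define

$$
\theta^*=\mathbb E\hat\theta,\qquad n_*=n_{\theta^*},\qquad h=n-n_* .
$$

Thus $h$ is the signal left over after the nuisance fit, and $h=0$ under $H_0$.

**Access to the Reference model.** We can simulate independent Poisson processes with intensity $c\,n(\cdot\,|\,\mathrm R_\nu)$ for any $c\ge0$ and $\nu$. If $\psi\ne0$, we also need $\mathbb E_\nu[\psi]$ exactly, in order to solve the fit.

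**Norms.** Intensities are measured in the Hilbert space $H$ with $\|r\|_H^2=N^{-1}\int r^2/n_*$. Parameters carry the Euclidean norm $|v|$ and a second norm

$$
\|v\|=\max_i|P_iv| ,
$$

where the $P_i$ are at most $N^2$ matrices of Frobenius norm at most $\sqrt q$, one of them the identity. Hence $|v|\le\|v\|\le\sqrt q\,|v|$. Both $|v|$ and $\sqrt q\max_j|v_j|$ are admissible. This norm describes the region in which the model is smooth, and the test does not use it.

## 3 The test

The user chooses the number of folds $K$, the number $B$ of References per fold, a smoothness order $s\ge2$ and a fraction $\eta\in(0,1/2]$. These and $N$ determine the quantities $D,M,\beta,\tau,t_l,w_l,c_j$ below, through the formulas of Appendix A.

### 3.1 Pilot fits and runs

Each event is assigned independently to one of $K$ folds, each with probability $\omega=(1-\eta)/K$, or to one of many small pilots. A pilot of *level* $t$ receives each event with probability $1/t$. These probabilities sum to at most $\eta$, and unassigned events are dropped.

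The auxiliary measurement is divided in the same proportions [16]. If $\mathbb B$ is an independent Brownian bridge, then $u\hat\nu_A+\Sigma_A^{1/2}\mathbb B_u$ is a Brownian motion with drift $\nu^*$. Its rescaled increments over disjoint intervals give independent pieces $\hat\nu_{A,t}\sim\mathcal N(\nu^*,t\Sigma_A)$.

A *run* of weight $c$ and level $t$ takes a fresh pilot, computes

$$
\hat\theta_t=\frac tN\sum_{x\in\text{pilot}}\psi(x)+W\hat\nu_{A,t},
$$

and simulates events with intensity $\omega c\,n_{\hat\theta_t}$. A *mask* is a run of small weight $\beta$ and level $t_0$ in which an independent $\mathcal N(0,\tau I/N)$ vector is added to the estimate.

### 3.2 Padded folds and their References

For $w\in[0,1]$, the *block* $\mathcal B(w,t)$ consists of runs at level $t$: there are $M$ light runs of weight $w/M$, and $D$ further runs of weights $c_1(w),\dots,c_D(w)\in[0,\beta]$. The total weight of the block is $w$ plus a constant. The sums of the second to $D$th powers of its weights do not depend on $w$.

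There are $s+1$ levels $t_0,\dots,t_s$, with signed weights $w_0=1,w_1,\dots,w_s$ that extrapolate polynomials in $t$ to $t=0$. Write $w_l^\pm$ for their positive and negative parts. For $k=1,\dots,K$ and $b=1,\dots,B$, form the *cells*

$$
\begin{aligned}
Y_{k0}&=\text{fold }k\ \cup\ \textstyle\bigcup_l\mathcal B(w_l^-,t_l)\ \cup\ (D+1\text{ masks}),\\
Y_{kb}&=\textstyle\bigcup_l\mathcal B(w_l^+,t_l)\ \cup\ (D+1\text{ masks}).
\end{aligned}\tag{1}
$$

All runs are distinct, so the cells are independent. A cell records its events but not the runs they came from. The padding in $Y_{k0}$ has total weight $\rho\le\eta$, and each Reference has total weight $1+\rho$. We call the array $(Y_{kb})$ the *table*.

### 3.3 Calibration

Any statistic of the table, including an in-sample network likelihood ratio or a cross-fitted statistic, can be calibrated by permuting the cells within each row. This reuses the same simulated events.

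There is also a predictive version without refitting. Fit a witness $\phi_k$ by any learner, using rows $1,\dots,k-1$ and anything independent of the table, and put $S_{kb}=\sum_{x\in Y_{kb}}\phi_k(x)$. With independent uniform variables $V_k$, form the usual randomized ranks [17] and their combined normal score:

$$
U_k=\frac{\#\{b:S_{kb}<S_{k0}\}+V_k\,\#\{b\ge0:S_{kb}=S_{k0}\}}{B+1},\qquad
Z=\frac1{\sqrt K}\sum_{k=1}^K\Phi^{-1}(U_k).\tag{2}
$$

### 3.4 Algorithm and cost

1. Split the data into folds and pilots, and split the auxiliary measurement.
2. Fit the nuisances on each pilot and simulate the table (1).
3. Report the permutation $p$-value, or $1-\Phi(Z)$.

The number of nuisance fits is polynomial in $K$, $B$, $s$, $\log N$ and $1/\eta$, and does not depend on $q$. The total simulated exposure is at most $B+1$ times that of the data.

### 3.5 What is guaranteed, and what is impossible

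The conditions involve a constant $L\ge1$, which the user need not know.

- *Data* (D). $h\in H$ and $n\ge n_*/2$. This is automatic under $H_0$.
- *Nuisance estimate* (N). $\operatorname{Cov}(\hat\theta)\preceq I/N$, and $|\psi(x)|^2\le Lq$ for all $x$.
- *Smoothness* (S). On the ball $\|v\|\le1/L$, the map $v\mapsto n_{\theta^*+v}$ is $s$ times continuously differentiable into $H$, satisfies $n_{\theta^*+v}\ge\frac34n_*$, and obeys
$$
\|\partial^kn_{\theta^*+v}[a_1,\dots,a_k]\|_H\le k!\,L^k\,|a_1|\,\|a_2\|\cdots\|a_k\|,\qquad1\le k\le s .
$$

We call the model *analytic* if (S) holds for every $s$ with the same $L$. With $C$ a sufficiently large absolute constant, put

$$
\Gamma=\Big(\frac{LKBs\log N}{\eta}\Big)^{C},\qquad \delta=\sqrt N\,\Big(\frac{\Gamma q}{N}\Big)^{s/2}.\tag{3}
$$

For a witness scaled so that $\int\phi^2n_*=N$, define its nuisance sensitivity $g(\phi)=N^{-1}\partial_\theta\int\phi\,n_\theta$ at $\theta=\theta^*$.

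**Theorem 1.** *Assume (D), (N), (S) and $\delta<1$. There is a random intensity $\Lambda\ge\frac34n_*$ with the following properties.*

*(a) The table is within total variation $\delta$ of an ideal table of independent cells. Each ideal cell has its own copy of $\Lambda$, given which it is a Poisson process with intensity $\omega(\Lambda+h)$ if $b=0$ and $\omega\Lambda$ if $b\ge1$.*

*(b) Almost surely $\|\Lambda-(1+\rho)n_*\|_H^2\le\Gamma q/N$. For every $\phi$ with $\int\phi^2n_*=N$,*

$$
\operatorname{Var}\Big(N^{-1/2}\int\phi\,\Lambda\Big)\le\Gamma\big(|g(\phi)|^2+q/N\big).
$$

Under $H_0$ the ideal cells are independent and identically distributed. The permutation $p$-value is then valid, and the $U_k$ are independent and uniform. This gives the following.

**Corollary.** *Under $H_0$, at every $\nu^*$ where (N) and (S) hold, both $p$-values of Section 3.4 satisfy $\mathbb P(p\le\alpha)\le\alpha+\delta$, for every $\alpha$, every statistic and every learner.*

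Validity would be easy to obtain by erasing the signal. The next result shows that the signal survives.

**Theorem 2.** *Let $N\to\infty$ with $K$ and $L$ fixed and $B\to\infty$, while $\eta$, $\delta$ and $\Gamma q/N$ tend to zero. Assume (D), (N) and (S).*

*(a) Let $\int h^2/n_*$ be bounded. Scale the witnesses so that $\int\phi_k^2n_*=N$, and suppose that for each $k$*

$$
\Gamma\Big(|g(\phi_k)|^2+\frac qN\sup_x\phi_k(x)^2\Big)\to0\quad\text{in probability}.\tag{W}
$$

*Then*

$$
Z-\frac1K\sum_{k=1}^K N^{-1/2}\int\phi_k\,h\ \rightsquigarrow\ \mathcal N(0,1).
$$

*(b) Put $\theta_0=\theta(\nu^*)$. Let $\phi$ be uniformly bounded, with $\int\phi^2n_{\theta_0}=N$ and $\partial_\theta\int\phi\,n_\theta=0$ at $\theta_0$. If $n=(1+m\phi/\sqrt N)\,n_{\theta_0}$ for a fixed $m$, and $\phi_k=\phi$ for all $k$, then $Z\rightsquigarrow\mathcal N(m,1)$.*

The limit in (b) is that of the Neyman–Pearson statistic with known nuisances. It does not depend on the efficiency of the estimating function $\psi$.

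For example, fix $K$ and $L$ and take $B=1/\eta=\lceil\log N\rceil$. For an absolute constant $C'$, the rate conditions of both theorems hold for large $N$ in the following regimes.

| model | number of nuisances | order used | error $\delta$ |
|---|---|---|---|
| $s$ derivatives | $q\le N^{1-1/s}/(\log N)^{C'}$ | $s$ | $o(1)$ |
| analytic | $q\le N/(\log N)^{C'}$ | $\lceil\log^2N\rceil$ | $\le\sqrt N\,e^{-\log^2N}$ |
| analytic | $q\le N^{1-\gamma}$, $\gamma>0$ fixed | $\lceil N^{\gamma/C'}\rceil$ | $\le\exp(-N^{\gamma/C'})$ |

The exponent in the first row cannot be improved, even when the signal is known.

**Theorem 3.** *Fix $s\ge2$ and $m>0$, and let $q\le N$ with $q/N^{1-1/s}\to\infty$. For large $N$ there are a Reference model, a function $\phi=\pm1$ and a set $\mathcal C_0$ of nuisance values with the following properties. Conditions (N) and (S) hold at every nuisance value, with $L$ depending only on $s$. The function $\phi$ satisfies the conditions of Theorem 2(b) at every $\nu^*\in\mathcal C_0$. Yet every test of level $\alpha$ has power at most $\alpha+o(1)$ against the signal of Theorem 2(b) at some $\nu^*\in\mathcal C_0$.*

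## 4 Two families of Reference models

Suppose that $v\mapsto n_{\theta^*+v}$ extends holomorphically to a complex $\|\cdot\|$-ball of fixed radius, and that $\|\partial n[a]\|_H\le L_0|a|$ there. Cauchy's inequality, applied in the remaining $k-1$ directions, gives the derivative bounds of (S) for every $k$. In effect, it suffices that the Fisher information per event stays bounded on a complex neighborhood. All constants in this section are uniform in $x$, $q$ and $N$.

**Constrained nuisances that affect every event.** Take $\Sigma_A=I/N$, $\psi=0$ and $W=I$. Let $n(x\,|\,\mathrm R_\nu)=n_0(x)\,G_x(a(x)^\top\nu)$, where $a(x)$ takes fewer than $N^2$ values, $|a(x)|^2\le q$ and $\int aa^\top n_0\preceq NI$. Suppose that $\log G_x$ is holomorphic and bounded on a fixed disc around $a(x)^\top\nu^*$. Include the rows $a(x)^\top$ among the $P_i$. On a small fixed ball the intensity ratio is close to one and $|\partial n[v]|\le\text{const}\cdot n_0|a^\top v|$, so the model is analytic. Here the simulator is all that the test needs.

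**Unconstrained calibration constants.** Let a detector have $q$ cells, each with its own constant $\nu_j$ and each hit by $O(N/q)$ events. A dilepton event $x$ hits cells $i(x)$ and $j(x)$, and has intensity $n_0(x)\,G_x(\nu_{i(x)},\nu_{j(x)})$. Suppose that $\log G_x$ is holomorphic and bounded on a fixed polydisc around the true value. Take $W=0$, and let $\psi_j/\sqrt q$ be bounded and vanish unless cell $j$ is hit. Then (N) holds after rescaling $\psi$ by a constant.

Assume that the Jacobian of $\sqrt q\,\theta(\nu)$ at $\nu^*$ is diagonally dominant in rows and columns, with a fixed margin. On a polydisc of radius $\varrho$ its change has absolute row and column sums $O(\varrho)$. The inverse function theorem therefore gives a holomorphic inverse on a fixed ball of the norm $\sqrt q\max_j|v_j|$, with $|d\nu|=O(\sqrt q\,|d\theta|)$. Since $\|\partial_\nu n[d\nu]\|_H=O(|d\nu|/\sqrt q)$, the model is analytic. Every pair of nuisances may interact.

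## 5 Discussion

We have shown that a smooth composite null hypothesis can be reduced to a comparison of almost identically distributed samples. Once the table is built, the calibration no longer involves the nuisances or any property of the learner.

**What the padding buys.** A simulated Reference always carries estimation noise. We do not make that noise invisible. We give the data the same noise, which costs little because a few runs of moderate weight can imitate the noise of very many light ones.

**Limitations and outlook.**

- *Constants.* The exponent $C$ is large, and the bound is not informative at the sample sizes of Ref. [1]. We have not studied low-order versions of the design numerically.
- *Signals that resemble a nuisance.* The masks give up the component of a signal along the nuisance scores. With precise auxiliary measurements that component is partly detectable, and our test does not use it.
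- *Learning the witness.* Theorem 2 gives the power in terms of the witnesses obtained. It does not say how well a given learner trains on padded data.
- *Access and tails.* Unless $\psi=0$, the means $\mathbb E_\nu[\psi]$ must be exact. The lower bound on the intensity ratio in (S) may require a cut on unbounded features.

## Appendix A. The weights in full

**Lemma 1.** *Let $x_j=b\sin^2\frac{(2j-1)\pi}{4d}$, $j=1,\dots,d$, be the Chebyshev nodes of $[0,b]$, and let $|c_j-x_j|\le b/(4d^3)$. Then the $c_j$ are distinct points of $[0,b]$, and their Lagrange polynomials satisfy*

$$
\sum_j|\ell_j(0)-\ell_j(y)|\le4d^3y/b,\qquad0\le y\le b .
$$

*Proof.* The $x_j$ are at distance at least $b/(4d^2)$ from the endpoints, so $c_j\in[0,b]$. Let $Q$ have degree less than $d$. The Lebesgue constant of the Chebyshev nodes is at most $d$, and Markov's inequality gives $\sup|Q'|\le2d^2\sup|Q|/b$ on $[0,b]$ [18]. Hence $\sup|Q|\le d\max_j|Q(c_j)|+\frac12\sup|Q|$, that is, $\sup|Q|\le2d\max_j|Q(c_j)|$. This forces the $c_j$ to be distinct. The sum in the statement equals $Q(0)-Q(y)$ for some $Q$ with $|Q(c_j)|\le1$, and Markov's inequality finishes the proof. ∎

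Set

$$
\begin{gathered}
D=\lceil s\log_2N\rceil,\qquad\beta=\frac{\eta}{8sD},\qquad M=\Big\lceil\frac{16D^6}{\beta^2}\Big\rceil,\\
t_0=\frac{K(B+1)(s+2)(M+D+1)}{\eta},\qquad T=\frac{8s^3t_0}{\eta},\qquad\tau=\Big(\frac{32}{\beta}\Big)^2T .
\end{gathered}
$$

**Levels.** Let $t_1,\dots,t_s$ be the $s$ Chebyshev nodes of $[0,T]$. They all exceed $t_0$. The table has fewer than $\eta t_0$ runs, so the pilots use at most a fraction $\eta$ of the data. Put $w_0=1$ and $w_l=\ell_l(0)-\ell_l(t_0)$, using the Lagrange polynomials of these nodes. By interpolation and Lemma 1,

$$
\sum_{l=0}^sw_l\,Q(t_l)=Q(0)\quad(\deg Q<s),\qquad\sum_{l=1}^s|w_l|\le\eta/2 .\tag{4}
$$

**Blocks.** Start $c_1,\dots,c_D$ at the $D$ Chebyshev nodes of $[0,\beta]$ and solve

$$
\dot c_j(u)=\ell_j(0)-\ell_j(u/M),\qquad0\le u\le1,
$$

where the $\ell_j$ now belong to the current nodes $c_1(u),\dots,c_D(u)$. While Lemma 1 applies, $\sum_{j\le D}|\dot c_j|\le4D^3u/(M\beta)\le u\beta/(4D^3)$. The nodes therefore stay in the range of the lemma, and the solution exists on $[0,1]$.

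Append the light weights $c_j(u)=u/M$ for $D<j\le D+M$. Interpolating the monomials gives, with sums over all $D+M$ runs,

$$
\sum_j\dot c_j=1,\qquad\sum_j\dot c_j\,c_j^k=0\quad(1\le k<D),\qquad\sum_j|\dot c_j|\le2,\qquad0\le c_j\le\beta .\tag{5}
$$

Finally, $\rho\le\eta/2+\{(s+1)D+D+1\}\beta\le\eta$.

## Appendix B. Proof of Theorem 1

### B.1 Conventions and two inequalities

With $C_1$ a large absolute constant, put

$$
R=C_1D\sqrt{Lq\tau/N},\qquad\kappa=3L^2R .
$$

The quantities $D$, $M$, $1/\beta$, $t_0$, $T$ and $\tau$ are bounded by a fixed power of $KBs\log N/\eta$. For $C$ large, $\Gamma q/N$ therefore exceeds $64^2\kappa^2(D+1)T$, and $\delta<1$ implies

$$
\kappa\sqrt{(D+1)T}\le\tfrac1{64},\qquad\sqrt N(LR)^s\le1 .\tag{6}
$$

In particular $LR\le1/2$ and $Lq\tau\le N$. Norms of tensors are Hilbert–Schmidt norms unless marked otherwise. For a Hilbert-valued variable, $\operatorname{sd}(X)^2=\mathbb E\|X-\mathbb EX\|^2$.

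Let $v$ be the parameter used by a run, minus $\theta^*$. It is the compensated sum of jumps $\Delta_x=t\psi(x)/N$ over a Poisson process with intensity measure $\pi=n/t$, plus an independent centered Gaussian vector of some covariance $\Sigma$. By (N),

$$
\int\Delta_x\Delta_x^\top d\pi\preceq\frac tNI,\qquad|\Delta_x|\le\frac{t\sqrt{Lq}}N,\qquad\|\Delta_x\|\le R^2\le R/2 .
$$

Also $\operatorname{Cov}(v)\preceq(t/N)I$ for an ordinary run, and $\operatorname{Cov}(v)\preceq(2\tau/N)I$ for a mask.

The Poisson Poincaré inequality [19, Ch. 18] and the Gaussian one combine by tensorization. For Lipschitz Hilbert-valued $F$ they give

$$
\operatorname{sd}(F(v))^2\le\mathbb E\int\|F(v+\Delta_x)-F(v)\|^2d\pi+\mathbb E\|\partial F(v)\Sigma^{1/2}\|^2 .\tag{7}
$$

We also use an elementary bound. If $\|y_x\|\le a$ and $\int y_x\otimes y_x\,d\pi\preceq b^2I$, then every Hilbert-valued $j$-linear map $\mathcal Q$ satisfies

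$$
\Big(\int\|\mathcal Q[y_x,\dots,y_x]\|^2d\pi\Big)^{1/2}\le a^{j-1}\Big(\int\|\mathcal Q[y_x,\cdot]\|^2d\pi\Big)^{1/2}\le a^{j-1}b\,\|\mathcal Q\| .\tag{8}
$$

### B.2 A single fit

Let $J=\partial n_{\theta^*}$ and $f(v)=n_{\theta^*+v}-n_*-Jv$. By (S), $\|\partial f(v)\|_{\rm op}\le2L^2\|v\|$, so $f$ is $\kappa$-Lipschitz for the Euclidean norm on $\{\|v\|\le R\}$. Call $v$ *good* if $\|v\|\le R/2$.

**Lemma 2.** *For every run, including masks, $(\mathbb E\|v\|^{2D})^{1/2D}\le R/16$, so $v$ is good except with probability at most $64^{-D}$. For good $v$ and every unit vector $r\in H$,*

$$
\int\langle r,f(v+\Delta_x)-f(v)\rangle_H^2\,d\pi\le\kappa^2t/N .
$$

*Proof.* For independent centered Hilbert-valued $X_j$ with $|X_j|\le a$ and $p\ge2$, Rosenthal's inequality [20] bounds the $L^p$ norm of $|\sum X_j|$ by an absolute multiple of $\sqrt p\,(\sum\mathbb E|X_j|^2)^{1/2}+pa$. The bound passes to Poisson and Gaussian limits. Here $\mathbb E|P_iv|^2\le2q\tau/N$, and the jumps of $P_iv$ are at most $\sqrt L\,q\tau/N$. So the $L^{2D}$ norm of $|P_iv|$ is at most an absolute multiple of $D\sqrt{Lq\tau/N}$. The maximum over $i$ costs a factor $N^{1/D}\le2$. This proves the moment bound, and Markov's inequality gives the probability.

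For the second claim, expand $f$ around $v$ and bound each term in $L^2(\pi)$. The linear term is at most $L^2R\sqrt{t/N}$.

For $2\le k<s$, put $\mathcal Q_k=\langle r,\partial^kn_{\theta^*+v}\rangle_H/k!$. With independent standard Gaussian vectors $\xi_j$, condition (S) gives

$$
\|\mathcal Q_k\|^2=\mathbb E|\mathcal Q_k[\cdot,\xi_2,\dots,\xi_k]|^2\le L^{2k}(\mathbb E\|\xi_2\|^2)^{k-1}.
$$

Gaussian concentration gives $\mathbb E\|\xi_2\|^2=O(q\log N)$. By (8), the $k$th term is therefore at most $L(LR^2)^{k-1}\sqrt{t/N}$. These terms sum to at most $L^2R\sqrt{t/N}$.

The remainder is at most $L^s|\Delta_x|R^{2s-2}$, whose $L^2(\pi)$ norm is at most $\sqrt q\,L^sR^{2s-2}\sqrt{t/N}$. Since $\sqrt q\le R\sqrt N$ and $2s-2\ge s$, (6) bounds this by $R\sqrt{t/N}$. Adding the three bounds proves the claim. ∎

Let $\Pi$ be the Euclidean projection onto $\{\|v\|\le R\}$, and put $\bar n(v)=n_{\theta^*+\Pi v}\ge\frac34n_*$. Replace the simulated intensity of every run by $\omega c\,\bar n(v)$. This changes the table with probability at most $t_064^{-D}$. Define

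$$
\Lambda=\sum c\,\bar n(v),
$$

where the sum is over the runs of one Reference cell.

### B.3 Smoothness of probabilities

Fix a measurable set $\mathcal E$ of event configurations. Let $\Psi(\lambda)$ be the probability that a Poisson process of intensity $\omega\lambda$ lies in $\mathcal E$. Average over the masks one at a time:

$$
\Psi_0=\Psi,\qquad\Psi_{i+1}(\lambda)=\mathbb E\,\Psi_i(\lambda+\beta\bar n(v)),\qquad\bar\Psi=\Psi_{D+1}.
$$

Put $A_0=2\sqrt{(D+1)N}$ and $A_1=\beta^{-1}\sqrt{N/\tau}+\kappa A_0$. On $\mathbb H=\mathbb R^q\oplus H$ define the linear map $\iota(a,r)=Ja/A_1+r/A_0$.

**Lemma 3.** *The function $\bar\Psi$ extends smoothly to $H$. For $\lambda\in H$ with $\lambda\ge n_*/4$, and $k\le D+1$,*

$$
\|\partial\bar\Psi(\lambda)\|\le A_0,\qquad\|\partial^k\bar\Psi(\lambda)[\iota\,\cdot,\dots,\iota\,\cdot]\|\le2^{k/2}.
$$

*Proof.* Under the intensity $\omega\lambda$, the variables $\mathcal L(r)=e^{-\omega\int r}\prod_x\{1+r(x)/\lambda(x)\}$ satisfy

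$$
\mathbb E\,\mathcal L(r)\mathcal L(r')=\exp\Big(\omega\int rr'/\lambda\Big).
$$

The formula $\Psi(\lambda+r)=\mathbb E[1_{\mathcal E}\mathcal L(r)]$ extends $\Psi$ to an entire function on $H$, bounded on bounded sets. By a change of measure, the extension does not depend on $\lambda$. Comparing Taylor coefficients in the display shows that $\partial^k\mathcal L(0)/\sqrt{k!}$ is an isometry from symmetric tensors, for the inner product $\omega\int rr'/\lambda$, into $L^2$. Since $\omega\int r^2/\lambda\le4N\|r\|_H^2$,

$$
\|\partial^k\Psi(\lambda)\|\le\sqrt{k!}\,(4N)^{k/2}\le A_0^k .
$$

Let $\zeta$ be the Gaussian perturbation of a mask. Let $F$ be smooth and Hilbert-valued, with $F$ and $\partial F$ bounded on $\{\lambda\ge n_*/4\}$. Integration by parts in $\zeta$ gives, with $F$ and $\partial F$ evaluated at $\lambda+\beta\bar n(v)$,

$$
\mathbb E\,\partial F[Ja]=\frac N{\beta\tau}\mathbb E[F\,\zeta^\top a]+\mathbb E\,\partial F[(J-\partial\bar n(v))a].
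$$

As a tensor in $a$, the first term has norm at most $\beta^{-1}\sqrt{N/\tau}\,\sup\|F\|$, by Bessel's inequality. The second has norm at most $\kappa\sup\|\partial F\|$, because

$$
\mathbb E\|J-\partial\bar n(v)\|_{\rm op}\le L^2R+2L\,64^{-D}\le\kappa .
$$

By induction on $i$, the tensor $\partial^{i+j}\Psi_i(\lambda)[Ja_1,\dots,Ja_i,r_1,\dots,r_j]$ has norm at most $A_1^iA_0^j$ whenever $i+j\le D+1$. Further averaging preserves these bounds, so they hold for $\bar\Psi$. Each of the $2^k$ blocks of the tensor in the statement thus has norm at most one. ∎

### B.4 Exchanging a mean for simulated runs

Fix a level $t\le T$ and consider ordinary runs. Put

$$
e(v)=\big(A_1\Pi v,\ A_0f(\Pi v)\big)\in\mathbb H,\qquad\text{so that}\qquad\bar n(v)=n_*+\iota e(v).
$$

The map $e$ takes values in the convex set $\mathcal K=\{y:n_*+\iota y\ge\frac34n_*\}$. It is $2A_1$-Lipschitz, and (6) and the choice of $\tau$ give $2A_1\sqrt{T/N}\le1/8$. Hence $\operatorname{sd}(e)\le\sqrt q/8$ by (7). The increments $y_x=e(v+\Delta_x)-e(v)$ satisfy

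$$
\|y_x\|\le\frac18,\qquad\int\|y_x\|^2d\pi\le\frac q{64},\qquad\int y_x\otimes y_x\,d\pi\preceq\frac1{64}I\quad\text{for good }v .\tag{9}
$$

The last bound follows from Lemma 2 and $A_1+\kappa A_0\le2A_1$.

**Lemma 4.** *Let $G$ be smooth and Hilbert-valued, with $\|\partial^kG\|\le3$ on $\mathcal K$ for $k\le D$. If $\mathbb E\,\partial^kG(e)=0$ for $1\le k<D$, then $\operatorname{sd}(G(e))\le9\sqrt q\,2^{-D}$.*

*Proof.* For $0\le k<D$ let $\sigma_k=\operatorname{sd}(\partial^kG(e))$. For $k\ge1$ this is also the $L^2$ norm. Apply (7) to $\partial^kG\circ e$, and bound the square roots of three contributions.

For good $v$, expand $\partial^kG(e+y_x)$ with a remainder of order $D-k$. By (8) and (9), the jumps contribute at most

$$
\sum_{j=1}^{D-1-k}8^{-j}\sigma_{k+j}+3\sqrt q\,8^{k-D}.
$$

When $v$ is not good, use the bound $3\|y_x\|$ on the increment. By Lemma 2 this contributes at most $3\sqrt q\,8^{-D}$. The Gaussian term contributes at most $\sigma_{k+1}/8$, or $3/8$ if $k=D-1$. Therefore

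$$
\sigma_k\le2\sum_{j=1}^{D-1-k}8^{-j}\sigma_{k+j}+9\sqrt q\,8^{k-D}.
$$

Since $2\sum_{j\ge1}4^{-j}+\frac14<1$, downward induction gives $\sigma_k\le9\sqrt q\,2^{k-D}$. ∎

The next lemma is the central step. It trades the unknown mean $\mu_t=\mathbb E\,\bar n(v)$ for runs that can be simulated.

**Lemma 5.** *Let $w\in[0,1]$, and let $v_1,\dots,v_{D+M}$ come from independent runs of level $t$. Let $\lambda_0\in H$ be independent of them, with $\lambda_0+\frac34wn_*\ge\frac14n_*$. Then*

$$
\Big|\mathbb E\bar\Psi\Big(\lambda_0+\sum_jc_j(w)\bar n(v_j)\Big)-\mathbb E\bar\Psi\Big(\lambda_0+w\mu_t+\sum_jc_j(0)\bar n(v_j)\Big)\Big|\le2qw\,2^{-D}.
$$

*Proof.* Write $e_j=e(v_j)$ and interpolate by

$$
\lambda(u)=\lambda_0+(w-u)\mu_t+\sum_jc_j(u)\,(n_*+\iota e_j),\qquad0\le u\le w .
$$

The light weights sum to $u$. Hence $\lambda(u)\ge n_*/4$, and this remains true if any $e_j$ is replaced by a point of $\mathcal K$. By (5), $\dot\lambda=\sum_j\dot c_j\,\iota(e_j-\mathbb Ee)$. The $e_j$ all have the law of $e$, so

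$$
\frac d{du}\mathbb E\bar\Psi(\lambda(u))=\mathbb E\langle G(e),e-\mathbb Ee\rangle,\qquad G(y)=\sum_j\dot c_j\,\mathbb E\big[\iota^*\nabla\bar\Psi(\lambda(u))\,\big|\,e_j=y\big].
$$

Here the conditional expectation means substituting $y$ for $e_j$ and averaging over the other variables.

Each derivative in $y$ multiplies the $j$th term by $c_j$. Lemma 3 therefore gives $\|\partial^kG\|\le2\beta^k2^{(k+1)/2}\le3$ on $\mathcal K$ for $k\le D$. After averaging over $y$, every term contains the same tensor, and (5) yields

$$
\mathbb E\,\partial^kG(e)=\Big(\sum_j\dot c_jc_j^k\Big)\,\mathbb E\,\partial^{k+1}\bar\Psi(\lambda(u))[\iota\,\cdot,\dots,\iota\,\cdot]=0,\qquad1\le k<D .
$$

By Lemma 4, the derivative in $u$ is at most $\operatorname{sd}(G(e))\operatorname{sd}(e)\le2q\,2^{-D}$ in absolute value. Integrate over $[0,w]$. ∎

### B.5 Bias and conclusion

**Bias.** Let $Q$ be the Taylor polynomial of $v\mapsto n_{\theta^*+v}$ at zero, of degree $s-1$. For an ordinary run, $v$ has mean zero, and its $k$th cumulant is $t^{k-1}$ times that of $\hat\theta$ for $k\ge2$. Hence $\mathbb EQ(v)$ is a polynomial in $t$ of degree less than $s$, with value $n_*$ at $t=0$.

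For good $v$ we have $\|\bar n(v)-Q(v)\|_H\le(LR)^s$. For every $v$ this difference is at most $LR+\sum_{k=1}^{s-1}(L\|v\|)^k$, which has $L^2$ norm at most $2$ by Lemma 2. The Cauchy–Schwarz inequality and (4) now give

$$
\Big\|\sum_lw_l\mu_{t_l}-n_*\Big\|_H\le2(LR)^s+4\cdot8^{-D}.\tag{10}
$$

**Proof of (a).** After truncation, the Reference cells have their ideal law. It remains to compare a padded fold with an ideal cell of intensity $\omega(\Lambda+h)$. The masks of both are accounted for by $\bar\Psi$.

Apply Lemma 5 to each block of both cells, starting with level $t_0$. For the padded fold its positivity condition holds because $n\ge n_*/2$. For the ideal cell it holds because $h\ge-n_*/2$, $w_0=1$ and $\mu_{t_0}\ge\frac34n_*$. At a total cost of at most $4q\,2^{-D}$, the two arguments of $\bar\Psi$ become

$$
n+\sum_lw_l^-\mu_{t_l}+\Xi\qquad\text{and}\qquad h+\sum_lw_l^+\mu_{t_l}+\Xi .
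$$

Here $\Xi$ is the contribution of the blocks $\mathcal B(0,t_l)$, which has the same law in both. The two arguments differ by $n_*-\sum_lw_l\mu_{t_l}$, which (10) and Lemma 3 control.

All these bounds are uniform in $\mathcal E$. Summing over the $K$ independent folds and adding the truncation error, the total variation is at most

$$
t_064^{-D}+K\big[4q\,2^{-D}+A_0\{2(LR)^s+4\cdot8^{-D}\}\big].
$$

Since $2^{-D}\le N^{-s}$ and $s\ge2$, this is at most $\delta$ for $C$ large.

**Proof of (b).** The weights in $\Lambda$ sum to $1+\rho\le2$, so $\|\Lambda-(1+\rho)n_*\|_H\le2LR$. For the variance, put $g=g(\phi)$ and note that $\|\phi n_*\|_H=1$. For each run,

$$
N^{-1}\int\phi\,\bar n(v)=\text{const}+g^\top\Pi v+\langle\phi n_*,f(\Pi v)\rangle_H .
$$

This function is $(|g|+\kappa)$-Lipschitz. Apply (7), using Lemma 2 for good $v$ and the Lipschitz bound otherwise. Since $q\,64^{-D}\le1$, the variance is at most $4\tau(|g|+\kappa)^2/N$, for masks as well. The runs are independent and $\sum c^2\le2\beta\le1$. Hence

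$$
\operatorname{Var}\Big(N^{-1/2}\int\phi\Lambda\Big)\le4\tau(|g|+\kappa)^2\le\Gamma(|g|^2+q/N).\qquad∎
$$

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Power

Since $\delta\to0$, we may work with the ideal table. Condition on the earlier rows and on the other inputs of the learner, so that $\phi_k$ is fixed and independent of row $k$. Put $m_k=N^{-1/2}\int\phi_kh$, which is bounded by the Cauchy–Schwarz inequality, and

$$
\xi_{kb}=\frac{S_{kb}-\omega\int\phi_k\,\mathbb E\Lambda}{\sqrt{\omega N}} .
$$

This is the sum of a centered Poisson fluctuation, the term $\sqrt{\omega/N}\int\phi_k(\Lambda-\mathbb E\Lambda)$, and the shift $\sqrt\omega\,m_k$ if $b=0$. The second term tends to zero by Theorem 1(b) and (W).

For $r\in H$ we have $N^{-1}|\int\phi_k^2r|\le\sup|\phi_k|\,\|r\|_H$. By Theorem 1(b), (W) and $\|h\|_H=O(N^{-1/2})$, the variance of the Poisson fluctuation given $\Lambda$ tends to one. Its jumps are at most $\sup|\phi_k|/\sqrt{\omega N}\to0$, so it is asymptotically standard normal.

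The variables $\xi_{k1},\dots,\xi_{kB}$ are conditionally independent and identically distributed, and $B\to\infty$. Their empirical distribution function thus converges uniformly to $\Phi$ in probability. As $\xi_{k0}$ is tight, $\Phi^{-1}(U_k)-\xi_{k0}\to0$ in probability.

The conditional law of $\Phi^{-1}(U_k)-m_k/\sqrt K$ given the past therefore converges in probability to $\mathcal N(0,1)$. Conditioning successively on the $K$ rows proves (a).

For (b), we have $\theta^*-\theta_0=mN^{-3/2}\int\psi\phi\,n_{\theta_0}$. By (N) and the Cauchy–Schwarz inequality, $|\theta^*-\theta_0|=O(N^{-1/2})$, and so $\|\theta^*-\theta_0\|=O(\sqrt{q/N})$. Condition (S) gives $\|n_{\theta_0}-n_*\|_H=O(N^{-1/2})$. Consequently $N^{-1}\int\phi^2n_*\to1$ and $\int h^2/n_*$ is bounded.

The gradient of $N^{-1}\int\phi\,n_\theta$ vanishes at $\theta_0$, so by (S) it is $O(\sqrt{q/N})$ on the segment from $\theta_0$ to $\theta^*$. This verifies (W) and shows that $N^{-1/2}\int\phi h=m+O(\sqrt{q/N})$. Now apply (a). ∎

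### C.2 The lower bound

Take $\Sigma_A=I/N$, $\psi=0$, $W=I$ and $\|v\|=|v|$. Draw two sets $\mathcal C_0$ and $\mathcal C_1$, each of $\lceil e^{q/20}\rceil$ independent uniform points of $\{\pm(40N)^{-1/2}\}^q$.

By Hoeffding's inequality, a given pair differs in fewer than $q/4$ coordinates with probability at most $e^{-q/8}$. With probability tending to one, all the points are therefore at mutual distance at least $2\varrho$, where $\varrho=\frac12\sqrt{q/(40N)}$.

Let $\mathbb Q_i$ be the uniform mixture of $\mathcal N(\nu,I/N)$ over $\nu\in\mathcal C_i$. The likelihood ratio of each component to $\mathcal N(0,I/N)$ has second moment $e^{q/40}$, and the two random mixtures have the same mean. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\tfrac12\sqrt{2e^{q/40-q/20}}\le e^{-q/80}.
$$

Fix $2\varrho$-separated sets with $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$.

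Let $\chi$ be smooth with values in $[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. For a density $p$ and a function $\phi=\pm1$ of mean zero under $p$, define

$$
n(\cdot\,|\,\mathrm R_\nu)=Np\,\{1+F(\nu)\phi\},\qquad F(\nu)=\frac m{\sqrt N}\sum_{\nu'\in\mathcal C_1}\chi\big(|\nu-\nu'|^2/\varrho^2\big).
$$

The bumps have disjoint supports, so $\|\partial^kF\|_{\rm op}\le C_s\,mN^{-1/2}\varrho^{-k}$ for $k\le s$. This is eventually at most $C_s$, because $\varrho\le1$ and $\sqrt N\varrho^s\to\infty$. Also $\sup|F|\to0$. Thus (N) and (S) hold at every nuisance value. Near each point of $\mathcal C_0$ we have $F=0$, so the conditions on $\phi$ in Theorem 2(b) hold there.

Under the signal at any $\nu^*\in\mathcal C_0$, the data have intensity $Np\,(1+m\phi/\sqrt N)$. They have the same intensity under $H_0$ at any $\nu^*\in\mathcal C_1$. After averaging over the two sets, only the auxiliary laws $\mathbb Q_0$ and $\mathbb Q_1$ differ. The average power over $\mathcal C_0$ of any level-$\alpha$ test is therefore at most $\alpha+\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)=\alpha+o(1)$. ∎
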